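\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\xhdr}[1]{\vspace{1.5mm}\noindent\textbf{#1.}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\len}{\mathtt{len}}
\newcommand{\maxlen}{\mathtt{maxlen}}
\newcommand{\str}{\mathtt{str}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{Optimal Audits of Pay-Per-Token\\ and the Quadratic Price of Efficiency}
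\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A provider that bills for a large language model by the token can overcharge by reporting a longer tokenization of the same text.
Artola Velasco, Tsirtsis and Gomez-Rodriguez proposed a sequential audit for this behavior and gave sufficient conditions for it to stop.
In this paper, we determine how many outputs an audit needs.
For every model with bounded outputs, every misreporting intensity and every false positive rate $\alpha\le 1/16$, we give a formula for the optimal expected detection time $\tau^*$ that is exact up to a factor below $3.2$. The formula also covers providers that adapt to the audit.
We then determine what is lost if the auditor must run in polynomial time.
Using only samples from the model, such an auditor can always achieve $6(\tau^*)^2\log(1/\alpha)$.
If one-way functions exist, this is optimal up to a constant factor in the worst case, even for an auditor who has the code of the model.
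If they do not exist, $\tau^*$ is attainable in polynomial time, up to an iterated logarithm, for infinitely many model sizes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Access to large language models (LLMs) is usually sold at a fixed price per token. The buyer sees the text of an answer, but only the seller sees the tokens that produced it. Since one text has many tokenizations, the seller can bill for a longer one without changing a character of the answer \citep{overcharging}.

\citet{audit} proposed to deter this with a sequential audit. A third party with access to the model compares each reported length with an estimate of the average length of the same string under the model, and bets on the difference. Their main theorem (Theorem~4 in their paper) concerns a provider with a fixed policy. It gives a finite expected detection time for decreasing bets, and an explicit bound for a constant bet that is small relative to the unknown intensity of misreporting. Both parts assume that the betting factors are positive when the provider is faithful.

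This leaves three questions. The first is whether the assumptions can be removed. We show that, with the proposed estimator, the positivity assumption fails as soon as the model can generate some string with two different numbers of tokens. The second is what happens if the provider reacts to the audit, which \citet{audit} leave open. In experiments, \citet{hoque} evaded the test by mixing large over-reports with small under-reports. The third is how fast any audit can be, with or without a limit on computation. We answer all three.

\xhdr{Our contributions}
Let $\tau^*(I)$ be the smallest expected detection time that an audit with false positive rate $\alpha$ can guarantee against all providers who add at least $I$ tokens per output on average. We first prove that, for an explicit rate $\rho(I)$,
\[
\frac{\log(1/(2\alpha))}{\rho(I)}\ \le\ \tau^*(I)\ \le\ \frac{2\log(1/\alpha)+1}{\rho(I)} .
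\]
This holds separately for every model, and the lower bound applies to all audits (Theorem~\ref{thm:optimal}). We then give a Monte Carlo audit that does not need to know $I$. Its false positive rate is controlled however poor its estimates are, and with accurate estimates it attains $\tau^*(I)$ up to an iterated logarithm (Theorem~\ref{thm:mc}). Up to the same factor, it minimizes the total overcharge that a provider can collect (Corollary~\ref{cor:overcharge}).

Next, we show that the worst-case cost of running in polynomial time is quadratic. An audit that uses only the vocabulary and samples from the model achieves $O(\tau^*(I)^2\log(1/\alpha))$ on every model (Theorem~\ref{thm:paired}). No polynomial-time audit improves on this in general if one-way functions exist, and the same holds unconditionally for audits that make subexponentially many next-token queries. A converse shows that one-way functions are necessary for the first statement (Theorem~\ref{thm:hard}).

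\xhdr{Further related work}
Our results draw on sequential testing, Monte Carlo methods and cryptography.

The study of expected stopping times goes back to \citet{wald} and \citet{farrell}. Sharp constants as $\alpha\to0$ are now known in great generality \citep{waudby,agrawal,degenne}. \citet{orabona} obtains them uniformly over the alternatives for bets on bounded i.i.d.\ payoffs. These results do not determine $\tau^*(I)$ at a fixed $\alpha$, because a provider can concentrate its overcharge on rare outputs, each of which carries more evidence than the auditor can use. Moreover, no choice of weights makes the linear bet of \citet{audit} optimal (Proposition~\ref{prop:limits}). Our rate combines the worst-case growth criterion of \citet{grunwald} with a cap on the evidence per output. Clipped likelihood ratios are due to \citet{huber}, e-values capped at $1/\alpha$ are studied by \citet{koning}, and \citet{fischer} use a cap to avoid overshoot. For two simple hypotheses and a fixed sample size, \citet{pensia} characterize the sample complexity up to constants.

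Simulated data can replace the normalizing constant of an e-value \citep{dombowsky,bortolato}. Those constructions divide by an average that includes the observation. We use a product that excludes it, in the spirit of the Poisson estimator \citep{beskos}. This keeps the log-evidence linear in the reported length.

\citet{geh} showed that exact inference over tokenizations is hard in the worst case. That does not bound the detection time, since an audit need not perform such inference. Our hard model adapts an idea from deniable encryption \citep{canetti}: a pseudorandom string can be passed off as a random one. Cryptographic gaps in sample complexity were established in learning theory by \citet{decatur}. Our converse rests on a theorem of \citet{il}.

\section{Auditing for Token Misreporting as a Minimax Problem}\label{sec:model}

We use the setting of \citet{audit} and allow the provider to adapt. In round $i=1,2,\dots$, a fresh prompt $Q_i\sim P^Q$ is sent to the provider, whose model $\Mcal$ generates tokens $\Tb_i\sim P^{\Mcal}(\cdot\mid Q_i)$. The provider reports a token sequence $\widetilde\Tb_i$ that spells the same string, $\str(\widetilde\Tb_i)=\str(\Tb_i)$. Tokens are nonempty strings, and output strings have at most $L$ characters. We write $P$ for the law of $(Q,\Tb)$ and put $Y=(Q,\str(\Tb))$. The provider has no influence on $Y$. Variables without a round index refer to a draw from $P$.

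Let $\maxlen(s)$ be the largest number of tokens in a tokenization of the string $s$. It is computed from the vocabulary by dynamic programming. The \emph{headroom} of an output is the number of tokens that could be added to it:
\[
Z=\maxlen(\str(\Tb))-\len(\Tb)\in\{0,\dots,L\}.
\]
We write $\widetilde Z_i$ for the headroom of the report $\widetilde\Tb_i$.

Let $\Fcal_{i-1}$ contain everything that happened before round $i$, including the auditor's past random choices. The provider may use all of it. The auditor's random choices in round $i$ are made after the report. The \emph{intensity} in round $i$ is
\begin{equation}\label{eq:intensity}
\Ical_i=\EE\big[\len(\widetilde\Tb_i)-\len(\Tb_i)\mid\Fcal_{i-1}\big]=\EE Z-\EE\big[\widetilde Z_i\mid\Fcal_{i-1}\big].
\end{equation}
Individual reports may be shorter than the truth. A provider has \emph{intensity at least $I$} if $\Ical_i\ge I$ for all $i$. It is \emph{static} if it draws $\widetilde\Tb_i\sim\pi(Q_i,\Tb_i)$ from one policy $\pi$, in which case $\Ical_i$ is a constant $\Ical(\pi)$. The faithful policy $\pi_0$ reports $\Tb_i$.

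An \emph{audit} is a randomized stopping time $\tau$ for the sequence of prompts and reports, at which the provider is flagged. It has \emph{level $\alpha$} if $\PP_{\pi_0}(\tau<\infty)\le\alpha$. No intensity exceeds $\EE Z$, and for $0<I<\EE Z$ we define
\[
\tau^*(I)=\inf_{\text{audits of level }\alpha}\ \ \sup_{\text{providers of intensity at least }I}\ \EE[\tau].
\]
The audits in the infimum know $P$ and $I$ and have unlimited computation. Throughout, $\alpha\le1/16$, the letter $C$ denotes absolute constants, and
\[
b=\log(1/\alpha),\qquad \ell(I)=\log\log(16L^2/I).
\]

For comparison, we recall the test of \citet{audit}. Given $y=(q,s)$, their \emph{masked sampler} $\widehat P(\cdot\mid y)$ runs the model while forbidding tokens that are inconsistent with $s$. Let $R_k$ be the average length of the first $k$ masked samples, weighted by $P^{\Mcal}(\cdot\mid q)/\widehat P(\cdot\mid y)$, and let $R_0=0$. For an independent integer $K$ that takes every positive value with positive probability, their statistic is
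\[
E=\len(\widetilde\Tb)-\sum_{k=1}^K\frac{R_k-R_{k-1}}{\PP(K\ge k)} .
\]
They flag once $\prod_i(1+\lambda_iE_i)>1/\alpha$. Their guarantees on the level and on the detection time both assume that the factors $1+\lambda_iE_i$ are nonnegative under $\pi_0$.\footnote{Proofs are collected in Appendix~\ref{app:proofs}.}

\begin{proposition}\label{prop:limits}
\begin{enumerate}[label=\roman*)]
\item Suppose that $\EE K<\infty$ and that, for some $y$, two tokenizations of different lengths have positive probability. Then $\PP_{\pi_0}(1+\lambda E<0)>0$ for every $\lambda>0$.
\item For every even $L\ge4$ there is a model with $\tau^*(1)\le2$ on which the following holds. Replace the estimate in $E$ by the exact conditional mean, and use any predictable weights $\lambda_i\ge0$ such that $1+\lambda_iE\geq0$ for every value of $E$ that is possible under $\pi_0$. Then the test never stops before round $(L-3)b/3$.
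\end{enumerate}
\end{proposition}

A different test is therefore needed, both to remove the assumption and to be optimal.

\section{An Optimal Sequential Auditing Framework}\label{sec:optimal}

We first find $\tau^*(I)$ using exact knowledge of the model, and then replace that knowledge with samples.

\subsection{Characterizing the Optimal Detection Time}

Our audits give a report the score $h(Y)-\theta\widetilde Z$. The \emph{stake} $\theta\ge0$ is the evidence gained per reported token. The \emph{baseline} $h$ depends only on the prompt and the string. We restrict it to $[0,b]$, so that no score exceeds the amount of evidence needed to flag. With $\psi(u)=e^u-1-u$, define
\begin{equation}\label{eq:rate}
\Lambda(\theta)=\min_{0\le h\le b}\EE\,\psi\big(h(Y)-\theta Z\big),\qquad
\rho(I)=\sup_{\theta\ge0}\ \{\theta I-\Lambda(\theta)\}.
\end{equation}
Minimizing separately for each $y$ shows that the best baseline is
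\begin{equation}\label{eq:baseline}
h_\theta(y)=-\log\max\{\alpha,\varphi_\theta(y)\},\qquad\text{where}\quad\varphi_\theta(y)=\EE[e^{-\theta Z}\mid Y=y].
\end{equation}
Without the restriction on $h$, the minimum would be $\Lambda_\infty(\theta)=\theta\EE Z+\EE\log\varphi_\theta(Y)$. We write $\rho_\infty(I)=\sup_{\theta\ge0}\{\theta I-\Lambda_\infty(\theta)\}$ for the corresponding rate, which may be infinite.

\begin{theorem}\label{thm:optimal}
For every model, every prompt distribution and every $0<I<\EE Z$,
\[
\frac{\log(1/(2\alpha))}{\rho(I)}\ \le\ \tau^*(I)\ \le\ \frac{2\log(1/\alpha)+1}{\rho(I)} .
\]
One static provider forces the lower bound on all audits. Moreover:
\begin{enumerate}[label=\roman*)]
\item With $\sigma^2=\EE\,\Var(\len(\Tb)\mid Y)$, it holds that $1/\rho(I)\le\max\{4\sigma^2/I^2,\ 2L/I\}$.
\item For fixed $P$ and $I$, it holds that $\tau^*(I)/\log(1/\alpha)\to1/\rho_\infty(I)$ as $\alpha\to0$.
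\end{enumerate}
\end{theorem}

The ratio of the two bounds is below $3.2$ and tends to $2$ as $\alpha\to0$. The proof also describes a provider that is hardest to catch, up to this factor. On most rounds it tilts the model's own distribution over tokenizations towards longer ones. Where the tilt would raise a probability by more than a factor $1/\alpha$, it moves the remaining mass to a longest tokenization and accepts being caught on that report.

\subsection{Constructing a Sequential Test from Estimated Baselines}

In practice the auditor knows neither $\varphi_\theta$ nor $I$. Let $\widehat\varphi_{i,\theta}(y)\in[0,1]$ be any randomized estimate of $\varphi_\theta(y)$ for use in round $i$. It may be biased. We only require that it sees $y$, and not the tokenization, and that each call uses fresh randomness. Algorithm~\ref{alg:tilt} runs one process for each stake on a geometric grid. It compensates for errors in the baseline by scoring outputs that the auditor generates itself.

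\begin{algorithm}[t]
\caption{Audit with estimated baselines}\label{alg:tilt}
\begin{algorithmic}[1]
\State \textbf{Input:} level $\alpha$, a sampler for $P$, estimators $\widehat\varphi_{i,\theta}$, integers $m_i\ge2/\alpha$
\State Let $\theta_j=2^{1-j}(b+2)$ and $M^{(j)}=1$ for $j\ge1$
\For{$i=1,2,\dots$}
\State Query the provider and set $(y_0,z_0)\gets(Y_i,\widetilde Z_i)$
\State Draw independent copies $(y_1,z_1),\dots,(y_{m_i},z_{m_i})$ of $(Y,Z)$
\For{each $j$ with $\theta_j\ge1/(iL)$}
\State $u_k\gets-\log\max\{\alpha,\widehat\varphi_{i,\theta_j}(y_k)\}-\theta_jz_k$ for $k=0,\dots,m_i$
\State $M^{(j)}\gets M^{(j)}\cdot e^{u_0}\prod_{k=1}^{m_i}\big(1+(1-e^{u_k})/m_i\big)$
\State \textbf{if} $M^{(j)}>j(j+1)/\alpha$ \textbf{then} flag the provider and stop
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

We measure the Monte Carlo error in round $i$ by
\[
\eta_i=\frac1{\alpha^2}\Big(\frac1{m_i}+\sup_{\theta\ge0}\EE\big(\widehat\varphi_{i,\theta}(Y)-\varphi_\theta(Y)\big)^2\Big).
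\]

\begin{theorem}\label{thm:mc}
Algorithm~\ref{alg:tilt} has level $\alpha$ for every model and every choice of estimators. If $0<I<\EE Z$ and $\sum_{i\le N}\eta_i\le1+N\rho(I)/4$ for all $N$, then every provider of intensity at least $I$ satisfies
\[
\EE[\tau]\le C\Big(1+\frac{\ell(I)}{\log(1/\alpha)}\Big)\,\tau^*(I).
\]
\end{theorem}

If $\sum_i\eta_i\le1$, one audit meets this bound for all $I$ at once. Some iterated logarithm is the usual price of not knowing the size of the effect \citep{farrell}.

The condition on $\eta_i$ can be met on every model by drawing enough samples. For example, the weighted average of $e^{-\theta Z}$ over $k$ masked samples has mean squared error at most $4\kappa/k$. Here $\kappa$ is the second moment of the normalized importance weight, averaged over $Y$. This bound is standard \citep{agapiou}, and we recall its proof in Appendix~\ref{app:mc}.

The logarithm of each factor in Algorithm~\ref{alg:tilt} is linear in the reported length. One under-reported token therefore cancels exactly one over-reported token, which removes the asymmetry exploited by \citet{hoque}. This yields a guarantee against arbitrary providers. Let
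\[
O_N=\sum_{i\le\min\{\tau,N\}}\big(\len(\widetilde\Tb_i)-\len(\Tb_i)\big)
\]
be the net overcharge collected within $N$ rounds, up to the time of detection.

\begin{corollary}\label{cor:overcharge}
Let $N\ge1$ and $0<I<\EE Z$.
\begin{enumerate}[label=\roman*)]
\item If $N\rho(I)\le b/8$, some static provider achieves $\EE[O_N]\ge3NI/8$ against every audit of level $\alpha$.
\item If $N\rho(I)\ge b/8$, Algorithm~\ref{alg:tilt} with $\sum_i\eta_i\le1$ holds every provider to $\EE[O_N]\le C(1+\ell(I)/b)NI$.
\end{enumerate}
\end{corollary}

\section{Auditing in Polynomial Time}\label{sec:efficient}

The constant $\kappa$ can be exponential in $L$, so Theorem~\ref{thm:mc} need not give a fast algorithm. In this section, we find what can be guaranteed without an accurate baseline.

\subsection{Pairing Each Report with One Generation}

Let $g(y)\in[0,L]$ be any estimate of the length of an output from its prompt and string. It may be biased or randomized; examples are the tokenizer's own count and $R_k$ for a fixed $k$. With $r_{\max}=\lceil\log_2L\rceil+1$, define the scores
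\[
f_0=\frac{\len(\Tb)-g(Y)}{2L},\qquad f_r=-\min\{Z/2^{r-1},1\}\quad(1\le r\le r_{\max}).
\]
In round $i$, the \emph{paired audit} draws one fresh prompt and generation from $P$. It lets $X_{i,r}\in[-1,1]$ be the score $f_r$ of the report minus that of the generation. It flags at the first $N$ such that, for some $0\le r\le r_{\max}$ and some $\lambda=2^j$ with $j\in\mathbb Z$,
\begin{equation}\label{eq:paired}
\sum_{i\le N}\Big(\lambda X_{i,r}-\frac{\lambda^2X_{i,r}^2}2\Big)>\log\frac{2(r_{\max}+1)(|j|+1)(|j|+2)}{\alpha}.
\end{equation}
The left side is the self-normalized process of \citet{delapena}. It depends on two running sums, and only finitely many $j$ need to be checked.

\begin{theorem}\label{thm:paired}
For every model, the paired audit has level $\alpha$, and the following hold for $0<I<\EE Z$.
\begin{enumerate}[label=\roman*)]
\item Every provider of intensity at least $I$ satisfies $\EE[\tau]\le C\,\tau^*(I)^2\,(b+\ell(I))$.
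\item Let $V(\pi)$ be the variance of $\len(\widetilde\Tb)-g(Y)$ under $\pi$. Every static provider with $\Ical(\pi)=I$ satisfies
\[
\EE[\tau]\le C\Big(1+\frac{V(\pi)+V(\pi_0)}{I^2}\Big)(b+\ell(I)).
\]
\item If $I$ is known, a variant that draws $\lceil16L^6/I^4\rceil+1$ samples from $P$ per round has level $\alpha$, and every provider of intensity at least $I$ satisfies
\[
\EE[\tau]\le6\,\tau^*(I)^2\log(1/\alpha).
\]
\end{enumerate}
\end{theorem}

Part ii) is a policy-dependent bound of the kind given by \citet{audit}, with no condition on the bet or on the estimator. The idea behind i) and iii) is as follows. Let $\delta$ be the smallest fraction of outputs that must be altered to reach intensity $I$. A provider who alters only that fraction survives about $1/\delta$ rounds, so $\tau^*(I)\gtrsim1/\delta$. On the other hand, every provider of intensity at least $I$ shifts the mean of a suitably clipped headroom by at least $\delta$, and such a shift shows after about $b/\delta^2$ rounds.

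\subsection{Showing That the Square Is Unavoidable}

Given a function $G\colon\{0,1\}^n\to\{0,1\}^{2n}$, we define a model $\Mcal_G$ with a single prompt and the vocabulary $\{\mathtt a,\mathtt b,\mathtt c,\mathtt{ab},\mathtt{bc},\mathtt0,\mathtt1\}$. It outputs a string $(\mathtt{abc})^nx$ with $x\in\{0,1\}^{2n}$, so $L=5n$. A fair coin selects one of two modes.
\begin{itemize}
\item \textbf{Short.} It draws a uniform seed $r\in\{0,1\}^n$. It writes the $k$-th block as $\mathtt{ab}|\mathtt c$ if $r_k=0$ and as $\mathtt a|\mathtt{bc}$ if $r_k=1$. It then writes $x=G(r)$.
\item \textbf{Long.} It writes every block as $\mathtt a|\mathtt b|\mathtt c$, and then a uniform $x$.
\end{itemize}
The first block reveals the mode, so each next-token distribution can be computed with at most one evaluation of $G$. Let $\pi_D$ be the policy that splits the output into single characters with probability $2/D$, and is faithful otherwise. Its intensity is $n/D$. It needs no secret and makes no calls to the model.

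To discuss running time, we consider families of instances indexed by $n$. A family is \emph{efficient} if, in time $\mathrm{poly}(n)$, one can sample from $P$ and compute the vocabulary and the rational numbers $L$, $\alpha$ and $I$, and if $L$, $1/\alpha$ and $1/I$ are at most $\mathrm{poly}(n)$. An audit is \emph{efficient} if it is a randomized algorithm that spends time $\mathrm{poly}(n,i)$ on round $i$.\footnote{We ignore the rounding of real numbers. Rounding the logarithms of the betting factors downwards preserves the level, and polynomially many bits make its effect on our bounds negligible.} It may depend on the family, so it has the full code of the model.

\begin{theorem}\label{thm:hard}
Let $D\ge4$ and $1/\alpha\ge16$ be powers of two with $D^2/\alpha\le2^{n/2}$, and let $I=n/D$. For every $G$, the model $\Mcal_G$ satisfies $(1-\alpha)D\le\tau^*(I)\le3D$. Consider the inequality
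\begin{equation}\label{eq:gap}
\EE_{\pi_D}[\tau]\ \ge\ \frac{\tau^*(I)^2\log(1/\alpha)}{600}.
\end{equation}
\begin{enumerate}[label=\roman*)]
\item \textbf{Query access.} Suppose that an audit has level $\alpha$ on every $\Mcal_G$, accesses the model only by querying next-token distributions, and makes at most $2^{n/2}$ queries in its first $D^2b$ rounds. Then Eq.~\ref{eq:gap} holds for some $G$.
\item \textbf{Full access.} If one-way functions exist, there is a polynomial-time computable $G$ with the following property. For all polynomially bounded, polynomial-time computable powers of two $D(n)\geq4$ and $1/\alpha(n)\geq16$, every efficient audit of level $\alpha$ on $\Mcal_G$ satisfies Eq.~\ref{eq:gap} for all large $n$.
\item \textbf{Converse.} If one-way functions do not exist, every efficient family has an efficient audit that has level $\alpha$ for all $n$ and, for infinitely many $n$, satisfies $\EE[\tau]\le C(1+\ell(I)/b)\,\tau^*(I)$ against all providers of intensity at least $I$.
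\end{enumerate}
\end{theorem}

For example, if $D$ is of order $n$, the provider adds a constant number of tokens per output on average. An unlimited auditor then needs $\Theta(L)$ outputs, while an efficient one needs $\Theta(L^2\log(1/\alpha))$.

\section{Discussion and Limitations}\label{sec:discussion}

We now comment on the scope of the results.

\xhdr{Model access}
The paired audit needs the vocabulary and trusted samples from the model, but no next-token probabilities. This goes part of the way towards the weaker access that \citet{audit} ask for. Our guarantees on the level require the auditor's samples to follow exactly the law of a faithful provider's outputs. We have not analyzed mismatches such as quantization.

\xhdr{Reporting policies}
We assume that the provider preserves the generated string, so padded answers and hidden reasoning tokens are not covered. Our optimality results concern the worst provider of a given intensity, and a particular policy may be caught sooner, as in Theorem~\ref{thm:paired}~ii). Running both audits at level $\alpha/2$ combines their guarantees at that level.

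\xhdr{Evaluation}
Our results are theoretical, and we report no experiments. The sample sizes in Theorems~\ref{thm:mc} and~\ref{thm:paired}~iii) are conservative. The model $\Mcal_G$ is artificial. It rules out a better guarantee for all models, but trained LLMs may well admit accurate and cheap baselines. We do not claim that the term $\ell(I)$ is optimal for every model.

\section{Conclusions}\label{sec:conclusions}

We have determined the optimal time to detect token misreporting for every model, up to a small constant factor, and given audits whose guarantees hold against adaptive providers. A polynomial-time auditor can always achieve the square of this time, multiplied by $\log(1/\alpha)$. If one-way functions exist, no better general guarantee is possible, even with access to the code of the model.

\appendix

\section{Proofs}\label{app:proofs}

We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. We use the inequality of \citet{ville}: a nonnegative supermartingale that starts at $1$ ever exceeds $x$ with probability at most $1/x$.

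\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:drift}
Let $B_i>0$ be adapted factors with integrable logarithms, and suppose that $\log B_i\le c$ for some $c\ge0$. Let $\tau$ be a stopping time that is no later than the first $N$ with $\sum_{i\le N}\log B_i>a$, where $a\ge0$. Then, for every $N$,
\[
\EE\sum_{i\le\tau\wedge N}\EE[\log B_i\mid\Fcal_{i-1}]\le a+c .
\]
In particular, if $\EE[\log B_i\mid\Fcal_{i-1}]\ge\gamma>0$ for all $i$, then $\EE\tau\le(a+c)/\gamma$.
\end{lemma}
\begin{proof}
Since $\{\tau\ge i\}\in\Fcal_{i-1}$, the left side equals $\EE\sum_{i\le\tau\wedge N}\log B_i$. Without its last term, this sum is at most $a$, and the last term is at most $c$. The second claim follows by letting $N\to\infty$.
\end{proof}

\begin{lemma}\label{lem:kl}
Suppose that an audit of level $\alpha$ receives i.i.d.\ prompts and reports from a law $\nu$ with $N\cdot\KL(\nu\|P)\le b/4$. Then it flags within $N$ rounds with probability at most $1/2$.
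\end{lemma}
\begin{proof}
Otherwise, by the data processing inequality, $N\cdot\KL(\nu\|P)$ exceeds the divergence between Bernoulli laws with means $1/2$ and $\alpha$. That divergence is at least $\frac12\log\frac1{4\alpha}$, which is at least $b/4$ because $\alpha\le1/16$.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $0<I<\EE Z$. There is $\theta^*>0$ such that, with $U=h_{\theta^*}(Y)-\theta^*Z$ and $d=1-\EE e^U\in[0,1)$:
\begin{enumerate}[label=(\alph*)]
\item $\EE[Z(1-e^U)]=I$;
\item $\rho(I)=\theta^*I-\Lambda(\theta^*)=\EE[Ue^U]+(b+1)d=bd+\EE[Ue^U-e^U+1]$;
\item $\rho(I)\ge I^2/(2L^2)$;
\item some stake $\theta_j=2^{1-j}(b+2)$ with $j\ge1$ and $2^j\le8(b+2)L^2/I$ satisfies $\theta_jI-\Lambda(\theta_j)\ge\rho(I)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The map $\theta\mapsto\EE[Z(1-e^{h_\theta(Y)-\theta Z})]$ is continuous by dominated convergence, and it vanishes at $0$. It tends to $\EE Z$ as $\theta\to\infty$, because $Ze^{h_\theta(Y)-\theta Z}\le Le^{b-\theta}$. Hence it takes the value $I$ at some $\theta^*$.

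(b) Write $h^*=h_{\theta^*}(Y)$. By Eq.~\ref{eq:baseline},
\begin{equation}\label{eq:slack}
\EE[e^U\mid Y]\le1,\quad\text{with equality unless }h^*=b.
\end{equation}
For any $\theta\ge0$ and any baseline $h$ with values in $[0,b]$, the convexity of $\psi$ gives
\[
\EE\,\psi(h(Y)-\theta Z)\ge\EE\,\psi(U)+\EE[(e^U-1)(h(Y)-h^*)]+(\theta-\theta^*)\,\EE[Z(1-e^U)].
\]
The middle term is nonnegative by Eq.~\ref{eq:slack}. Thus $\Lambda(\theta)\ge\Lambda(\theta^*)+(\theta-\theta^*)I$, and $\theta^*$ attains the supremum in Eq.~\ref{eq:rate}. Eq.~\ref{eq:slack} also gives $\EE[h^*(1-e^U)]=bd$. Since $\theta^*Z=h^*-U$, part (a) yields $\theta^*I=bd-\EE U+\EE[Ue^U]$. Subtracting $\Lambda(\theta^*)=-d-\EE U$ proves (b).

(c) Take $h=0$ and $\theta=I/L^2$, and use $\psi(-x)\le x^2/2$ for $x\ge0$.

(d) For $t\in[0,1]$ we have $\psi(tu)\le t\psi(u)$, and $th$ is a valid baseline whenever $h$ is. Hence $\Lambda(t\theta^*)\le t\Lambda(\theta^*)$. If $\theta^*\le\theta_1$, the stake $\theta_j\in(\theta^*/2,\theta^*]$ therefore has $\theta_jI-\Lambda(\theta_j)\ge\rho(I)/2$.

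Suppose instead that $\theta^*>\theta_1=b+2$. We have
\[
\theta I-\EE\,\psi(h^*-\theta Z)=-\theta(\EE Z-I)+\EE[1+h^*-e^{h^*-\theta Z}].
\]
Lowering $\theta$ from $\theta^*$ to $\theta_1$ increases the first term and decreases the second by at most $e^{-2}\PP(Z\ge1)$. The function $ue^u-e^u+1$ is nonnegative everywhere and decreasing for $u<0$. Since $U\le-2$ on $\{Z\ge1\}$, part (b) gives
\[
\rho(I)\ge(1-3e^{-2})\PP(Z\ge1)\ge2e^{-2}\PP(Z\ge1).
\]
So $\theta_1I-\Lambda(\theta_1)\ge\rho(I)/2$.

In both cases, $\Lambda\ge0$ and (c) give $\theta_j\ge\rho(I)/(2I)\ge I/(4L^2)$, which is the bound on $2^j$.
\end{proof}

\begin{lemma}\label{lem:rare}
If a static policy of intensity at least $I$ alters each output with probability $\delta$, then $\tau^*(I)\ge(1-\alpha)/\delta$.
\end{lemma}
\begin{proof}
Fix an audit of level $\alpha$, and let $\zeta$ be the first altered round. Before round $\zeta$, the run coincides with a faithful run, so $\PP(\tau<\zeta)\le\alpha$. Whether round $i$ is altered is independent of $\{\tau\ge i\}$. Hence $1-\alpha\le\PP(\zeta\le\tau)\le\delta\sum_i\PP(\tau\ge i)=\delta\,\EE\tau$.
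\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}

i) Let $\tb$ and $\tb'$ be the two tokenizations, with $\len(\tb)<\len(\tb')$ and importance weights $w,w'>0$. For each $k\ge2$, the following event has positive probability: the model generates $\tb$, we have $K=k$, the first $k-1$ masked samples equal $\tb$, and the last one equals $\tb'$. On this event, $R_1=\dots=R_{k-1}=\len(\tb)$ and
\[
R_k-R_{k-1}\ge\frac{w'}{(k-1)w+w'}\ge\frac{\min\{1,w'/w\}}k .
\]
Therefore $E\le-\min\{1,w'/w\}/(k\,\PP(K\ge k))$. Since $\EE K<\infty$, we have $k\,\PP(K\ge k)\to0$. Thus $E$ is unbounded from below.

ii) Take the vocabulary $\{\mathtt a,\mathtt{aa}\}$ and a model that always outputs the string $\mathtt a^L$. Let its headroom be $L/2$ with probability $1/(L-2)$ and $1$ otherwise, so that $\EE Z=3/2$. Intensity at least $1$ means $\EE[\widetilde Z_i\mid\Fcal_{i-1}]\le1/2$. Then $\widetilde Z_i=0$ with conditional probability at least $1/2$, while this never happens under $\pi_0$. Flagging on this event gives $\tau^*(1)\le2$.

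With the exact mean, $E_i=3/2-\widetilde Z_i$. Nonnegativity under $\pi_0$ forces $\lambda_i\le2/(L-3)$. Each factor then lies between $0$ and $1+3/(L-3)\le e^{3/(L-3)}$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

\xhdr{Upper bound}
Fix $\theta$ with $\theta I>\Lambda(\theta)$. Let $a=\EE e^{h_\theta(Y)-\theta Z}$ and
\[
B_i=\exp\big(h_\theta(Y_i)-\theta\widetilde Z_i+1-a\big).
\]
Flag once $\prod_iB_i>1/\alpha$. Under $\pi_0$, the factors are i.i.d.\ with mean $ae^{1-a}\le1$, so the audit has level $\alpha$.

For every provider, $Y_i$ has the law of $Y$ and is independent of $\Fcal_{i-1}$. By Eq.~\ref{eq:intensity},
\[
\EE[\log B_i\mid\Fcal_{i-1}]=\theta\Ical_i+\EE[h_\theta(Y)-\theta Z]+1-a=\theta\Ical_i-\Lambda(\theta).
\]
Since $\varphi_\theta\ge e^{-\theta L}$, we have $\log B_i\le(b\wedge\theta L)+1$. Lemma~\ref{lem:drift} gives
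\begin{equation}\label{eq:upper}
\tau^*(I)\le\frac{b+(b\wedge\theta L)+1}{\theta I-\Lambda(\theta)}.
\end{equation}
Taking $\theta=\theta^*$ proves the upper bound.

\xhdr{Lower bound}
Let $U$ and $d$ be as in Lemma~\ref{lem:rate}, and view $U$ as a function of a prompt and a tokenization. Consider the following static policy. Given $Y=y$, it \emph{jumps} with probability $1-\EE[e^U\mid Y=y]$ and reports a longest tokenization. Otherwise it reports a tokenization $\tb$ drawn with probability proportional to $P(\tb\mid y)e^{U}$. This is well defined by Eq.~\ref{eq:slack}.

The mean headroom of the report is $\EE[Ze^U]$, so the intensity is $I$ by Lemma~\ref{lem:rate}(a). Each round is a jump with probability $d$. Given no jump, the prompt and the report have the law $\nu$ with density $e^U/(1-d)$ with respect to $P$.

Put $W_i=b$ if round $i$ is a jump, and $W_i=\log\frac{\mathrm d\nu}{\mathrm dP}(Q_i,\widetilde\Tb_i)$ otherwise. These variables are i.i.d.\ and bounded. By Lemma~\ref{lem:rate}(b) and $-(1-d)\log(1-d)\le d$,
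\begin{equation}\label{eq:meanW}
\EE W_1=(1-d)\KL(\nu\|P)+bd=\EE[Ue^U]-(1-d)\log(1-d)+bd\le\rho(I).
\end{equation}

Take any audit of level $\alpha$ with $\EE\tau<\infty$ under this policy. Let $\zeta$ be the round of the first jump, with $\zeta=\infty$ if $d=0$, and let $S_N=\sum_{i\le N}W_i$. Changing measure from $\nu$ to $P$ gives
\begin{align*}
\EE\big[e^{-S_\tau}\one\{\tau<\zeta\}\big]&=\sum_{N\ge1}(1-d)^N\,\PP_{\pi_0}(\tau=N)\le\alpha,\\
\EE\big[e^{-S_\zeta}\one\{\zeta\le\tau\}\big]&\le\sum_{N\ge1}\EE\big[e^{-S_N}\one\{\zeta=N\}\big]=\sum_{N\ge1}(1-d)^{N-1}d\,e^{-b}\le\alpha .
\end{align*}
Thus $\EE e^{-S_{\tau\wedge\zeta}}\le2\alpha$. By Jensen's inequality, Wald's identity and Eq.~\ref{eq:meanW},
\[
\log\frac1{2\alpha}\le\EE S_{\tau\wedge\zeta}=\EE[\tau\wedge\zeta]\,\EE W_1\le\rho(I)\,\EE\tau .
\]

\xhdr{Part i)}
For $\theta\le1/L$, use the baseline $h(Y)=\theta\EE[Z\mid Y]\in[0,1]$. Since $\psi(u)\le u^2$ for $|u|\le1$, we get $\Lambda(\theta)\le\theta^2\sigma^2$. The choice $\theta=\min\{I/(2\sigma^2),1/L\}$ gives $\rho(I)\ge\theta I/2$.

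\xhdr{Part ii)}
Since $\Lambda\ge\Lambda_\infty$, we have $\rho\le\rho_\infty$. The lower bound then gives $\liminf\tau^*(I)/b\ge1/\rho_\infty(I)$. Now fix $\theta$ with $\theta I>\Lambda_\infty(\theta)$. Once $b\ge\theta L$, the cap in Eq.~\ref{eq:baseline} is inactive, so $\Lambda(\theta)=\Lambda_\infty(\theta)$. Eq.~\ref{eq:upper} gives $\limsup\tau^*(I)/b\le1/(\theta I-\Lambda_\infty(\theta))$. It remains to optimize over $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:mc}}\label{app:mc}

Fix $j$ and put $\theta=\theta_j$. Let $B_i$ be the factor by which $M^{(j)}$ is multiplied in round $i$. We call round $i$ \emph{active} if $\theta\ge1/(iL)$. In the other rounds, $B_i=1$.

In an active round, write $m=m_i$. All the $u_k$ lie in $[-\theta L,b]$. The numbers $x_k=(1-e^{u_k})/m$ therefore satisfy $|x_k|\le1/(\alpha m)\le1/2$ and $x_k\le1/m$. It follows that $B_i>0$, that $\log B_i$ is bounded, and that $\log B_i\le b+1$.

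\xhdr{Level}
Under $\pi_0$, the variables $u_0,\dots,u_m$ are i.i.d.\ and independent of the past. With $a=\EE e^{u_1}$,
\[
\EE[B_i\mid\Fcal_{i-1}]=a\Big(1+\frac{1-a}m\Big)^m\le ae^{1-a}\le1 .
\]
By Ville's inequality and a union bound, the level is at most $\sum_{j\ge1}\alpha/(j(j+1))=\alpha$.

\xhdr{Drift}
For any provider, $\EE[u_0\mid\Fcal_{i-1}]=\EE u_1+\theta\Ical_i$ in an active round, because the estimator sees only $Y_i$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
\[
\EE[\log B_i\mid\Fcal_{i-1}]\ge\theta\Ical_i-\EE\,\psi(u_1)-\frac1{\alpha^2m}.
\]

To bound $\EE\,\psi(u_1)$, condition on $y_1$ and on the estimate $\widehat\varphi$ of $\varphi=\varphi_\theta(y_1)$. Given $y_1$, this estimate is independent of $z_1$. The conditional mean of $\psi(u_1)$ is thus $H(\max\{\alpha,\widehat\varphi\})$, where
\[
H(v)=\varphi/v+\log v-1+\theta\,\EE[Z\mid Y=y_1].
\]
The exact baseline gives $H(\max\{\alpha,\varphi\})$, whose mean is $\Lambda(\theta)$. If the two arguments differ, the interval between them lies inside the interval between $\varphi$ and $\widehat\varphi$. On it, $|H'(v)|=|v-\varphi|/v^2\le|\widehat\varphi-\varphi|/\alpha^2$. The two values of $H$ therefore differ by at most $(\widehat\varphi-\varphi)^2/\alpha^2$. We conclude that, in every active round,
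\[
\EE[\log B_i\mid\Fcal_{i-1}]\ge\theta\Ical_i-\Lambda(\theta)-\eta_i .
\]

There are fewer than $1/(\theta L)$ inactive rounds. In each of them, the left side is $0$ and the right side is at most $\theta L$, so together they cost at most $1$. By Lemma~\ref{lem:drift}, for every provider and every $N$,
\begin{equation}\label{eq:master}
\EE\sum_{i\le\tau\wedge N}\big(\theta_j\Ical_i-\Lambda(\theta_j)-\eta_i\big)\le2b+2+\log(j(j+1)).
\end{equation}

\xhdr{Detection time}
Choose $j$ as in Lemma~\ref{lem:rate}(d), and put $A=2b+3+\log(j(j+1))$. The bound on $2^j$ gives $A\le C(b+\ell(I))$. If $\Ical_i\ge I$ for all $i$, then Eq.~\ref{eq:master} and the assumption on $\eta_i$ give
\[
\Big(\frac{\rho(I)}2-\frac{\rho(I)}4\Big)\EE[\tau\wedge N]\le A .
\]
Hence $\EE\tau\le4A/\rho(I)$. Finally, $1/\rho(I)\le2\tau^*(I)/b$ by Theorem~\ref{thm:optimal}. \qed

\xhdr{Accuracy of the masked sampler}
Let $\omega_1,\dots,\omega_k$ be the importance weights divided by the probability of the string given the prompt, with weight $0$ for a run that fails to complete the string. They have conditional mean $1$ given $Y$, and $\kappa=\EE\omega_1^2$. Let $v_l\in[0,1]$ be the value of $e^{-\theta Z}$ on the $l$-th sample, and let $\widehat\varphi$ be the weighted average of these values, or $1$ if all weights vanish. With $\varphi=\varphi_\theta(Y)$,
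\[
\widehat\varphi-\varphi=\frac1k\sum_l\omega_l(v_l-\varphi)+(\widehat\varphi-\varphi)\Big(1-\frac1k\sum_l\omega_l\Big).
\]
Each of the two terms has second moment at most $\kappa/k$. Hence $\EE(\widehat\varphi-\varphi)^2\le4\kappa/k$.

\subsection{Proof of Corollary~\ref{cor:overcharge}}

For every provider, $\EE O_N=\EE\sum_{i\le\tau\wedge N}\Ical_i$.

i) Use the policy of Appendix~\ref{app:optimal}. Eq.~\ref{eq:meanW} gives $Nd\le N\rho(I)/b\le1/8$ and $N\cdot\KL(\nu\|P)\le N\rho(I)/(1-d)\le b/7$. Given that the first $N$ rounds contain no jump, Lemma~\ref{lem:kl} applies. Hence $\PP(\tau\le N)\le1/8+1/2$, and $\EE O_N=I\,\EE[\tau\wedge N]\ge3NI/8$.

ii) Take $j$ and $A$ as in Appendix~\ref{app:mc}. Eq.~\ref{eq:master} gives $\theta_j\EE O_N\le A+N\Lambda(\theta_j)$. By assumption, $b\le8N\rho(I)\le16N(\theta_jI-\Lambda(\theta_j))$. Since $\Lambda\ge0$ and $16A/b\ge1$,
\[
\theta_j\EE O_N\le\frac{16A}bN\big(\theta_jI-\Lambda(\theta_j)\big)+N\Lambda(\theta_j)\le\frac{16A}b\,N\theta_jI .
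\]
Dividing by $\theta_j$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:paired}}

\xhdr{Level}
Under $\pi_0$, each $X=X_{i,r}$ is the difference of two i.i.d.\ variables, so it is symmetric. It is also independent of the past. For every $\lambda$,
\[
\EE e^{\lambda X-\lambda^2X^2/2}=\EE\big[\cosh(\lambda X)e^{-\lambda^2X^2/2}\big]\le1 .
\]
Ville's inequality and a union bound give level $\alpha$, since $\sum_{j\in\mathbb Z}\frac1{2(|j|+1)(|j|+2)}=\frac34$.

\xhdr{A bound for one score}
Suppose that, for some $r$ and all $i$,
\[
\EE[X_{i,r}\mid\Fcal_{i-1}]\ge\mu\ge\frac I{2L},\qquad\EE[X_{i,r}^2\mid\Fcal_{i-1}]\le v,\qquad\mu^2\le v\le1 .
\]
Choose $\lambda=2^j\in(\mu/(2v),\mu/v]$. Then $\mu/2<\lambda\le1/\mu$, so $|j|\le\log_2(4L/I)$. The right side of Eq.~\ref{eq:paired} is thus at most $b+C\ell(I)$. Each summand on the left is at most $1/2$, and its conditional mean is at least $\lambda\mu-\lambda^2v/2\ge\mu^2/(4v)$. Lemma~\ref{lem:drift} gives
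\begin{equation}\label{eq:onescore}
\EE\tau\le C\,\frac v{\mu^2}\,(b+\ell(I)).
\end{equation}

\xhdr{Part i)}
For $z\ge1$, let $X(z)$ be the value of $-\min\{Z/z,1\}$ on the report minus its value on a fresh generation. We have $\min\{\widetilde Z_i,z\}\le\widetilde Z_i$ and $\min\{Z,z\}=Z-(Z-z)_+$. Every provider of intensity at least $I$ therefore satisfies
\begin{equation}\label{eq:clip}
\EE[X(z)\mid\Fcal_{i-1}]\ge\mu(z):=\frac{I-\EE(Z-z)_+}z .
\end{equation}

Let $z^*\ge1$ be the largest integer with $\EE[Z\one\{Z\ge z^*\}]\ge I$. By randomizing on $\{Z=z^*\}$, we obtain an event $\mathcal A$ with $\{Z>z^*\}\subseteq\mathcal A\subseteq\{Z\ge z^*\}$ and $\EE[Z\one_{\mathcal A}]=I$. Put $\delta=\PP(\mathcal A)\ge I/L$. As in the formula of \citet{cvar} for a tail mean, $I=z^*\delta+\EE(Z-z^*)_+$. The policy that reports a longest tokenization on $\mathcal A$, and is faithful otherwise, has intensity $I$. Together with Lemma~\ref{lem:rare}, this shows that
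\begin{equation}\label{eq:delta}
\mu(z^*)=\delta\ge\frac{1-\alpha}{\tau^*(I)} .
\end{equation}
Choose $r$ with $z=2^{r-1}\in[z^*,2z^*)$. The numerator of $\mu(z)$ is nondecreasing in $z$, so $\mu(z)\ge\delta/2$. Now apply Eq.~\ref{eq:onescore} with $\mu=\delta/2$ and $v=1$.

\xhdr{Part ii)}
The variable $g(Y)$ has the same law for the report and for the generation, and these two are independent. Hence $X_{i,0}$ has mean $\mu=I/(2L)$ and second moment $v=(I^2+V(\pi)+V(\pi_0))/(4L^2)$. Apply Eq.~\ref{eq:onescore}.

\xhdr{Part iii)}
In each round, the variant draws $m=\lceil16L^6/I^4\rceil$ copies of $Z$ and forms the empirical version $\widehat\mu$ of the function in Eq.~\ref{eq:clip}. It picks $(z,\lambda)\in\{1,\dots,L\}\times[0,1]$ to maximize $\lambda\widehat\mu(z)-\lambda^2/2$. With one more generation, it forms the factor $B_i=\exp(\lambda X(z)-\lambda^2X(z)^2/2)$. It flags once $\prod_iB_i>1/\alpha$. The pair $(z,\lambda)$ is independent of the report and of the last generation, so the level is $\alpha$ as above.

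Let $\xi$ be the sum, over $x=1,\dots,L$, of the absolute error in the empirical value of $\PP(Z\ge x)$. Since $\EE(Z-z)_+=\sum_{x>z}\PP(Z\ge x)$, we have $|\widehat\mu(z)-\mu(z)|\le\xi$ for all $z$. Moreover, $2\EE\xi\le L/\sqrt m\le I^2/(4L^2)\le\delta^2/4$. Comparing the chosen pair with $(z^*,\delta)$ gives
\[
\EE[\log B_i\mid\Fcal_{i-1}]\ge\EE\big[\lambda\mu(z)-\lambda^2/2\big]\ge\delta^2/2-2\EE\xi\ge\delta^2/4 .
\]
By Lemma~\ref{lem:drift} and Eq.~\ref{eq:delta}, $\EE\tau\le4(b+\frac12)\tau^*(I)^2/(1-\alpha)^2$. For $\alpha\le1/16$, this is at most $6b\,\tau^*(I)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

\xhdr{The optimal detection time}
The headroom is $n$ in the short mode and $0$ in the long mode, so $I<\EE Z=n/2$. The policy $\pi_D$ alters an output with probability $1/D$. Lemma~\ref{lem:rare} gives $\tau^*(I)\ge(1-\alpha)D$.

For the upper bound, take $\theta=b/n$. Let $h=b$ if $x$ is in the image of $G$, and $h=0$ otherwise. Then $h-\theta Z=0$ unless the mode is long and $x$ is in the image. That event has probability at most $2^{-n-1}$. Thus $\Lambda(\theta)\le2^{-n-1}/\alpha\le1/(2D)$ and $\rho(I)\ge(b-\frac12)/D$. Since $b\ge5/2$, Theorem~\ref{thm:optimal} gives
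\[
\tau^*(I)\le\frac{2b+1}{b-1/2}\,D\le3D.
\]

\xhdr{Two experiments}
Let $N=\lfloor D^2\log_2(1/\alpha)/24\rfloor$, so that $N\le D^2b/16$. In the \emph{real} experiment, the provider uses $\pi_D$. Each round is independently of one of three kinds:
\begin{itemize}
\item with probability $1/2$, the report is a long-mode output;
\item with probability $1/2-1/D$, it is a short-mode output;
\item with probability $1/D$, it is \emph{altered}: it consists of single characters, and $x=G(r)$ for a fresh seed $r$ that is not shown.
\end{itemize}
The \emph{ideal} experiment is the same, except that $x$ is uniform in the altered rounds.

For every $G$, the ideal reports are i.i.d.\ from a law $\nu$ that differs from $P$ only in giving the long mode probability $1/2+1/D$. Bounding the divergence by the $\chi^2$-divergence gives $\KL(\nu\|P)\le4/D^2$. By Lemma~\ref{lem:kl}, an audit of level $\alpha$ flags within $N$ ideal rounds with probability at most $1/2$.

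It now suffices to show that the probabilities of flagging within $N$ rounds differ by at most $1/4$ between the two experiments. Indeed, we then have $\PP_{\pi_D}(\tau>N)\ge1/4$, and so
\[
\EE_{\pi_D}\tau\ge\frac{N+1}4\ge\frac{D^2b}{96\log2}\ge\frac{\tau^*(I)^2\,b}{864\log2}\ge\frac{\tau^*(I)^2\,b}{600}.
\]

\xhdr{Part i)}
We couple the two experiments for a uniformly random function. Draw a uniform function $G'$, the kinds of the first $N$ rounds, uniform seeds $r_1,\dots,r_N$, uniform strings $x_1,\dots,x_N$ and the coins of the audit, all independently. Long rounds use $x_i$, and short rounds use $r_i$. The ideal run uses the model $\Mcal_{G'}$ and shows $x_i$ in each altered round.

Obtain $G$ from $G'$ by setting $G(r_i)=x_i$ for each altered round $i$, with ties resolved in favor of the first round. Then $G$ is uniform and independent of the kinds, the seeds, the strings of the long rounds and the coins. The real run uses $\Mcal_G$.

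The two runs coincide unless the seed of an altered round equals another seed, or equals a point at which $G'$ is evaluated to answer a query of the ideal run. The ideal run does not depend on the seeds of the altered rounds. Since $N\le2^{n/2}/16$, the runs differ with probability at most
\[
\frac{N(N+2^{n/2})}{2^n}\le\frac18 .
\]
Averaged over $G$, the real probability of flagging within $N$ rounds is thus at most $5/8$. Some $G$ does no better than the average, and Eq.~\ref{eq:gap} follows for it.

\xhdr{Part ii)}
If one-way functions exist, there is a polynomial-time computable $G\colon\{0,1\}^n\to\{0,1\}^{2n}$ whose output on a uniform seed no probabilistic polynomial-time algorithm distinguishes from uniform with non-negligible advantage \citep{hill}. By a hybrid argument, the same holds for polynomially many independent outputs.

Given $N=\mathrm{poly}(n)$ strings, simulate $N$ rounds of the audit, using the $i$-th string as $x$ if round $i$ is altered, and accept if the audit flags. This takes polynomial time. It reproduces the real experiment if the strings are outputs of $G$, and the ideal one if they are uniform. The two probabilities therefore differ by at most $1/4$ for all large $n$. The condition $D^2/\alpha\le2^{n/2}$ also holds for all large $n$.

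\xhdr{Part iii)}
We use the theorem of \citet{il} on distributionally one-way functions, in the following form. Suppose that one-way functions do not exist. Then, for every polynomial-time samplable sequence of pairs $(X_n,Y_n)$ and every polynomial $p$, there is a probabilistic polynomial-time algorithm $\mathsf S$ such that, for infinitely many $n$, the pair $(\mathsf S(1^n,Y_n),Y_n)$ is within total variation distance $1/p(n)$ of $(X_n,Y_n)$.

Apply this to $(Z,Y)$ with an integer-valued polynomial $p(n)\ge24L^2/(\alpha^2I^2)$. We may assume that the outputs of $\mathsf S$ lie in $\{0,\dots,L\}$. Run Algorithm~\ref{alg:tilt} with $m_i=p(n)$, and let $\widehat\varphi_{i,\theta}(y)$ be the average of $e^{-\theta z}$ over $p(n)$ independent outputs $z$ of $\mathsf S(1^n,y)$. Only $O(\log(iL(b+2)))$ stakes are active in round $i$, so this audit is efficient. It has level $\alpha$ for every $n$ by Theorem~\ref{thm:mc}.

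Now take an $n$ at which $\mathsf S$ is accurate. Given $y$, the estimate has variance at most $1/p(n)$. Its squared bias is at most the total variation distance between $\mathsf S(1^n,y)$ and the law of $Z$ given $y$. The average of this distance over $Y$ is at most $1/p(n)$. By Lemma~\ref{lem:rate}(c),
\[
\eta_i\le\frac3{\alpha^2p(n)}\le\frac{I^2}{8L^2}\le\frac{\rho(I)}4 ,
\]
and Theorem~\ref{thm:mc} gives the claimed detection time. \qed

\end{document}
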